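# The impact of the parameter choice on convergence rates in ℓ¹-regularization: lower bounds, and a sharp threshold for linear operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ and Hofmann proved a convergence rate for the ℓ¹-regularization of nonlinear equations with non-sparse solutions, using the discrepancy principle. We study how far this rate can be improved when the misfit is quadratic and the data space is a Hilbert space. For every concave nonlinearity function we construct operators for which the discrepancy principle attains their bound at all small noise levels δ, although the choice α = δ gives the rate O(δ log(1/δ)).

For injective, weak\*-to-weak continuous linear operators we then determine when such fast a priori rates can be approached without knowing the solution. Let Λ(δ) = (log(1/δ)/log log(1/δ))^{1/2}. One non-constructive a posteriori rule has error at most δ^{1−o(1)} for all solutions with a priori rate o(δΛ(δ)). In contrast, for any prescribed rate, however slow, there is an operator for which no method attains that rate on all solutions with a priori rate O(δΛ(δ)). For the a priori rates δ log^β(1/δ), 0 < β < 1/2, we find the worst-case loss up to a constant in the exponent.

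**MSC2020 subject classification:** 65J20, 47A52, 47J06

**Keywords:** ℓ¹-regularization, convergence rates, lower bounds, discrepancy principle, a posteriori parameter choice, solution decay.

## 1 Introduction

Convergence rates for ℓ¹-regularization have been studied intensively since it was found that they do not require a sparse solution. The setting is an operator equation

$$F(x)=y,\qquad x\in\ell^1,\ y\in Y, \tag{1.1}$$

with solution $x^\dagger$ and data satisfying $\|y^\delta-y\|\le\delta$. Throughout, $Y$ is a real Hilbert space with norm $\|\cdot\|$. The *regularized solutions* $x_\alpha^\delta$ are the minimizers of

$$\tfrac12\|F(x)-y^\delta\|^2+\alpha\|x\|_1 . \tag{1.2}$$

Extending the linear theory of [3], Boţ and Hofmann [1] assume that the unit sequences satisfy the *smoothness condition*

$$e_k=F'(x^\dagger)^*f_k,\qquad f_k\in Y,\quad k\in\mathbb N. \tag{1.3}$$

They also assume the *nonlinearity condition*

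$$\|F'(x^\dagger)(x-x^\dagger)\|\le\sigma(\|F(x)-F(x^\dagger)\|) \tag{1.4}$$

on a ball $\|x\|_1\le c$ with $c>\|x^\dagger\|_1$. Here $\sigma$ is a concave *index function*; index functions are continuous, strictly increasing and vanish at zero. The parameter is chosen by the *sequential discrepancy principle* (SDP). For $\tau>1$ and $0<q<1$, this selects $\alpha\in\{\alpha_0q^j\}$ with $\|F(x_\alpha^\delta)-y^\delta\|\le\tau\delta<\|F(x_{\alpha/q}^\delta)-y^\delta\|$. Theorem 3.2 of [1] then gives $\|x_\alpha^\delta-x^\dagger\|_1=O(\varphi(\delta))$ with

$$\varphi(t)=2\inf_{n\in\mathbb N}\Big(\sum_{k>n}|x_k^\dagger|+\sigma(t)\sum_{k\le n}\|f_k\|\Big). \tag{1.5}$$

For exponentially decaying components, polynomially growing $\|f_k\|$ and linear $\sigma$, the rate has the form $\delta\log^\beta(1/\delta)$ [1, Example 3.5].

Later work weakened (1.3) and finally removed it for injective weak\*-to-weak continuous linear operators [4, 5, 6]. These results rest on variational inequalities, from which a priori choices and the SDP inherit the same upper bound [8]. Optimality and converse results are known under a two-sided Lipschitz estimate with respect to a weighted $\ell^2$-norm [12]; for statistical lower bounds see [13]. For linear operators, the discrepancy principle is also nearly minimax on classes defined by rates in the image space [11]. For quadratic regularization in Hilbert spaces there are moreover quasi-optimal a posteriori rules, which compete with the best parameter for each individual solution [14]. One might therefore expect that little is lost by choosing $\alpha$ in (1.2) from the data.

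We test this expectation against the *best a priori error*

$$E(x^\dagger,\delta)=\inf_{\alpha>0}\ \sup_{\|y^\delta-F(x^\dagger)\|\le\delta}\|x_\alpha^\delta-x^\dagger\|_1 . \tag{1.6}$$

The parameter in (1.6) may depend on $x^\dagger$, but not on the noise. A *method* is any map $(\delta,y^\delta)\mapsto R(\delta,y^\delta)\in\ell^1$. It may depend on $F$, but not on $x^\dagger$.

We first show that (1.5) is sharp for the SDP, for every concave $\sigma$, on examples with $E(x^\dagger,\delta)=O(\delta\log(1/\delta))$. Our main result concerns injective weak\*-to-weak continuous linear operators and the function

$$\Lambda(\delta)=\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{1/2}. \tag{1.7}$$

If $E(x^\dagger,\delta)=o(\delta\Lambda(\delta))$, a suitable a posteriori rule has error at most $\delta^{1-o(1)}$. If only $E(x^\dagger,\delta)=O(\delta\Lambda(\delta))$ is known, then all methods can be arbitrarily slow, depending on the operator. This remains true under (1.3) and exponential decay. To our knowledge, neither the separation nor the threshold has been observed before.

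Section 2 contains the assumptions and three lemmas. The discrepancy principle is treated in Section 3 and the threshold in Section 4. Section 5 lists open questions.

## 2 Model assumptions and three technical lemmas

**Assumption 2.1**

(a) The operator $F:\ell^1\to Y$ is injective and weak\*-to-weak sequentially continuous.

(b) It is continuously Fréchet differentiable, and $F'(x)e_k\rightharpoonup0$ as $k\to\infty$ for every $x$.

A linear $F$ is denoted by $A$. It satisfies Assumption 2.1 if it is bounded and injective with $Ae_k\rightharpoonup0$ [3, Lemma 2.7]. We call $Ae_k$ the *column* of the $k$-th unknown.

Minimizers of (1.2) exist by [1, Proposition 2.4]. Each minimizer $x$ satisfies

$$F'(x)^*\eta\in\partial\|\cdot\|_1(x),\qquad \eta:=\frac{y^\delta-F(x)}{\alpha}. \tag{2.1}$$

That is, the components of $F'(x)^*\eta$ lie in $[-1,1]$ and equal $\operatorname{sgn}x_k$ where $x_k\ne0$. In the linear case (2.1) characterizes the unique minimizer, which we also write as $x_\alpha(y^\delta)$.

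In the first two lemmas $F=A$ satisfies Assumption 2.1 and $\|A\|\le1$. For an integer $L\ge2$, call $\alpha$ *$L$-good for $x$ at level $t$* if

$$\|x_\alpha(y)-x\|_1\le Lt\qquad\text{whenever }\|y-Ax\|\le t .$$

Both proofs use the familiar fact that $x_\alpha(y)$ is affine in $(\alpha,y)$ while its signs do not change (see, e.g., [7]).

**Lemma 2.2 (sparse approximation)** *If some $\alpha$ is $L$-good for $x$ at level $t$, then there is $x^0$ with fewer than $4L^2$ nonzero components and $\|x-x^0\|_1\le2Lt$.*

*Proof.* Put $\hat x=x_\alpha(Ax)$. We claim that

$$|h_k|\le|\hat x_k|\ \text{ for all }k,\quad \|h\|_2\le t\qquad\Longrightarrow\qquad\|h\|_1\le Lt. \tag{2.2}$$

It suffices to treat finitely supported $h$. Averaging over signs, we can change the signs of the $h_k$ so that $\|Ah\|^2\le\sum h_k^2\|Ae_k\|^2\le t^2$. Every subgradient at $\hat x$ is also one at $\hat x\pm h$. Hence (2.1) gives $\hat x\pm h=x_\alpha(Ax\pm Ah)$. Both points are within $Lt$ of $x$, which proves (2.2).

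Let $x^0$ consist of the components of $\hat x$ with modulus greater than $t/(2L)$. If there were $4L^2$ of them, the vector equal to $t/(2L)$ in these positions would violate (2.2).

Put $h=\hat x-x^0$ and choose $\lambda\in(0,1]$ with $\|\lambda h\|_1=\min\{\|h\|_1,2Lt\}$. Then $\|\lambda h\|_2^2\le t^2$, so (2.2) forces $\|h\|_1\le Lt$. Since $\|x-\hat x\|_1\le Lt$, the lemma follows. □

**Lemma 2.3 (conditional stability)** *Suppose that each of $x,x'$ has an $L$-good parameter at every level $s\ge t$, and that $\|Ax-Ax'\|\le t$. Then $\|x-x'\|_1\le L^{64L^2}t$.*

*Proof.* Take $x^0$ and $x'^0$ from Lemma 2.2. For $s=8Lt(32L^3)^i$, $0\le i<8L^2$, the intervals

$$\big(s/(16L^2),\,2Ls\big]$$

are disjoint. One of them therefore contains no modulus of a component of $x^0$ or $x'^0$. Fix the corresponding $s$. Let $\alpha,\alpha'$ be $L$-good at level $s$ for $x,x'$, respectively. By symmetry assume $\alpha'\le\alpha$.

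Let $\bar x$ consist of the components of $x^0$ with modulus greater than $2Ls$. Then

$$\|x-\bar x\|_1\le2Lt+s/4\le s/2 .$$

Thus $A\bar x$ is within $s$ of both $Ax$ and $Ax'$. For $\hat x=x_\alpha(A\bar x)$ we obtain $\|\hat x-x\|_1\le Ls$ and $\|\hat x-\bar x\|_1\le2Ls$. Consequently $\hat x$ and $\bar x$ have the same signs on the support of $\bar x$.

The subgradient $A^*A(\bar x-\hat x)/\alpha$ at $\hat x$ is therefore also a subgradient at

$$z=\bar x+\frac{\alpha'}{\alpha}(\hat x-\bar x).$$

It equals $A^*A(\bar x-z)/\alpha'$. Hence $z=x_{\alpha'}(A\bar x)$ and $\|z-x'\|_1\le Ls$. By convexity also $\|z-x\|_1\le Ls$. So $\|x-x'\|_1\le2Ls\le(32L^3)^{8L^2}t$, and $32L^3\le L^8$. □

The third lemma describes a finite-dimensional problem whose residual reveals the size of $\alpha$ while its reconstruction error stays small. We call it the *clock* with parameters $(m,h)$. Here $h>0$ and $m\ge50^{20}$ is even. Put

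$$n=m^2,\qquad M=m^{1/20}\ge50,\qquad\gamma=\frac1{40m^3}.$$

Divide $\{1,\dots,n\}$ into $m$ groups of $m$ consecutive indices. The first index of a group is its *leader*. Let $[k]$ be the leader of the group containing $k$, and let $K$ be the set of non-leaders.

The data space has the orthonormal basis $p_*,p_0,p_1,\dots,p_n$ and $r_k$, $k\in K$. The unknowns, the columns of the matrix $B$, and the exact solution are as follows.

| unknown | column | exact value |
|---|---|---|
| $z_0$ | $p_0$ | $z_0^\dagger=mh$ |
| $z_k$, $1\le k\le n$ | $p_0+p_k$ | $z_k^\dagger=hM^{-k}$ |
| $w_k$, $k\in K$ | $(2+\gamma k)p_0-p_*+p_k+p_{[k]}+\frac{\gamma}{10}r_k$ | $0$ |

The matrix $B$ is injective, its columns have norm at most 3, and $\|x^\dagger\|_1\le2mh$.

The mechanism is as follows. A regularized solution puts total mass about $\alpha$ on the $w_k$, and it prefers large $k$. But $w_k$ can grow only at the expense of $z_k$, so the marginal index is the one with $z_k^\dagger\approx\alpha$. The leaders limit the influence of noise in later groups.

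**Lemma 2.4 (clock)** *Let $x$ be the regularized solution for $B$ and the data $Bx^\dagger+\varepsilon$, where $\|\varepsilon\|\le\alpha/10$. Put $P_k=\langle\eta,p_k\rangle$, with $\eta$ from (2.1).*

*(i) We have $\|x-x^\dagger\|_1\le\min\{6mh,\ 102(\alpha+m\|\varepsilon\|)\}$.*

*(ii) If $k\ge1$ and $z_k^\dagger\ge5\alpha$, then $P_k=0$.*

*(iii) If $i,i+1\in K$, $\alpha=z_i^\dagger/5$ and $\|\varepsilon\|\le\alpha/(10\sqrt m)$, then $P_{i+1}\le-\gamma/2$.*

*Proof.* Comparing the values of (1.2) at $x$ and $x^\dagger$ gives

$$\alpha\|x\|_1\le\alpha\|x^\dagger\|_1+\langle\varepsilon,B(x-x^\dagger)\rangle\le\alpha\|x^\dagger\|_1+\tfrac{3}{10}\alpha(\|x\|_1+\|x^\dagger\|_1).$$

Hence $\|x-x^\dagger\|_1\le3\|x^\dagger\|_1\le6mh$. This proves (i) unless

$$mh>m\|\varepsilon\|+17\alpha. \tag{2.3}$$

The hypotheses of (ii) and (iii) also imply (2.3), so we assume it from now on.

*An auxiliary problem.* Replace $\|x\|_1$ by the sum of the components of $x$. Minimize under the constraint that all components except $z_0$ are nonnegative. A minimizer exists because $B$ is injective. We now let $x,\eta$ refer to this problem and show that they satisfy (2.1).

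The vector $\xi=B^*\eta$ has components at most 1, with equality at $z_0$ and on the support of $x$. For $\eta^*=p_0+(1+\gamma n)p_*$, the vector $B^*\eta^*$ has the same properties relative to $x^\dagger$. Therefore

$$0\le\langle\eta-\eta^*,B(x-x^\dagger)\rangle=\langle\eta-\eta^*,\varepsilon-\alpha\eta\rangle .$$

So $\eta$ lies in the ball whose diameter joins $\eta^*$ and $\varepsilon/\alpha$. In particular $\|\eta\|\le2$.

For $k\in K$ put $\pi_k=\gamma k+\frac\gamma{10}\langle\eta,r_k\rangle$. Then

$$0<\pi_k\le\frac1{20m},\qquad\pi_{k'}-\pi_k\ge\frac\gamma2\quad(k'>k).$$

With $P_*=\langle\eta,p_*\rangle$, the optimality conditions are $P_0=1$ and

$$P_k\le0\quad(1\le k\le n),\qquad\text{with equality if }z_k>0, \tag{2.4}$$

$$P_k+P_{[k]}\le P_*-1-\pi_k\quad(k\in K),\qquad\text{with equality if }w_k>0. \tag{2.5}$$

Let $W_k=w_k$ for $k\in K$. For a leader $k$, let $W_k$ be the sum of the $w_i$ in its group. Writing $\varepsilon_k,\varepsilon_*$ for the components of $\varepsilon$ along $p_k,p_*$, the definition of $\eta$ gives

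$$z_k+W_k=z_k^\dagger+\varepsilon_k-\alpha P_k\quad(1\le k\le n),\qquad\sum_{k\in K}w_k=\alpha P_*-\varepsilon_*\le3\alpha. \tag{2.6}$$

*Proof of (i) and (ii).* By (2.4) and (2.6),

$$z_k^\dagger-|\varepsilon_k|-W_k\le z_k\le z_k^\dagger+|\varepsilon_k|. \tag{2.7}$$

Thus $\sum_{k\ge1}|z_k-z_k^\dagger|\le m\|\varepsilon\|+6\alpha$. The equation $P_0=1$ now yields $|z_0-z_0^\dagger|\le m\|\varepsilon\|+17\alpha$, so $z_0>0$ by (2.3).

The components of $\xi$ are at least $-1$. For $z_k$ this follows from $|P_k|\le2$. For $w_k$ it follows from

$$|-P_*+P_k+P_{[k]}|\le\sqrt3\,(\|\eta\|^2-1)^{1/2}\le3 .$$

Hence (2.1) holds, and $x$ is the regularized solution. Its error is at most $2m\|\varepsilon\|+26\alpha$, which proves (i). If $z_k^\dagger\ge5\alpha$, then $z_k>0$ by (2.7), which proves (ii).

*Proof of (iii).* By (ii), $P_k=0$ for $1\le k\le i$. So (2.5) gives $P_*-1\ge\pi_i>0$, and $w_k=0$ for $k<i$.

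If $W_k>0$, then $P_k$ occurs in one of the equalities in (2.5). By (2.4) this implies $P_k\ge-1/(20m)$. Hence (2.6) shows that, for every $k\ge1$,

$$W_k\le z_k^\dagger+|\varepsilon_k|+\frac{\alpha}{20m}.$$

Sum this over the indices after $i$ in its own group and over the leaders of all later groups. These are at most $2m$ indices, and $z_{i+1}^\dagger\le\alpha/10$. We obtain

$$\sum_{k\in K,\,k>i}w_k\le\frac\alpha9+\sqrt{2m}\,\|\varepsilon\|+\frac\alpha{10}<\frac\alpha2 .$$

But $\sum_{k\in K}w_k\ge9\alpha/10$ by (2.6). Thus $w_i>0$ and $P_*-1=\pi_i$. Since $P_{[i+1]}=0$, inequality (2.5) gives $P_{i+1}\le\pi_i-\pi_{i+1}\le-\gamma/2$. □

## 3 Sharpness of the rate for the discrepancy principle

The function (1.5) has the form $\psi\circ\sigma$ with concave $\psi$. In the following theorem both functions are prescribed.

**Theorem 3.1** *Let $\psi,\sigma$ be concave index functions with $\psi(t)/t\to\infty$ as $t\to0$. There exist $F:\ell^1\to\ell^2$ satisfying Assumption 2.1 and $x^\dagger$ with $\sum_{k>n}|x_k^\dagger|=O(e^{-n})$ such that the following hold.*

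*(i) Condition (1.3) is satisfied, and (1.4) holds on every ball with a constant multiple of $\sigma$. The function (1.5) is $O(\psi(\sigma(t)))$.*

*(ii) Fix $\tau>1$, $q$ and $\alpha_0$. For every sufficiently small $\delta$ the SDP is applicable, and there are data of noise level $\delta$ for which every regularized solution with residual at most $\tau\delta$ satisfies*

$$\|x_\alpha^\delta-x^\dagger\|_1\ge\tfrac1{48}\,\psi(\sigma(\delta)).$$

*(iii) The choice $\alpha=\delta$ has error $O(\delta\log(1/\delta))$, uniformly in the data.*

*If $\sigma(t)=t$, then $F$ can be chosen linear.*

*Proof.* We discretize $\psi$ as is customary in interpolation theory (cf. [2]). Write

$$a_j=\psi(s_j),\qquad g_j=a_j/s_j,\qquad t_j=\sigma^{-1}(s_j).$$

Choose $s_1>0$ in the range of $\sigma$ so small that $g_1\ge2$. Let $s_{j+1}$ be the largest number for which

$$a_{j+1}\le a_j/8\qquad\text{and}\qquad g_{j+1}\ge2g_j . \tag{3.1}$$

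One of these is an equality, and $s_{j+1}\le s_j/16$.

Define an odd, nondecreasing $C^1$ function $\chi_j$ by

$$\chi_j(\rho)=\frac1{t_{j+1}}\int_{\rho-2t_{j+1}}^{\rho-t_{j+1}}\sigma(\min\{r_+,t_j\})\,dr,\qquad\rho\ge0 .$$

It vanishes on $[0,t_{j+1}]$ and is at most $\sigma(\min\{\rho,t_j\})$. Put $\Gamma_j(\rho)=g_j(\rho+\chi_j(\rho))$ and $\omega_j=\Gamma_j^{-1}$. Then $0<\omega_j'\le1/g_j=\omega_j'(0)$, and

$$\Gamma_j(3\rho)\ge g_j\,\sigma(\min\{\rho,t_j\})\qquad(\rho\ge t_{j+1}). \tag{3.2}$$

If $\sigma(t)=t$, take $\chi_j=0$ instead; all these properties persist.

For $x=(u_1,v_1,u_2,v_2,\dots)$ define

$$F(x)=\big(u_j+v_j-\omega_j(v_j),\ \omega_j(v_j)\big)_{j\in\mathbb N},\qquad x^\dagger=(a_1,0,a_2,0,\dots).$$

This map is injective and Lipschitz, and it acts continuously on each block. Hence it is weak\*-to-weak sequentially continuous. Its derivative is block diagonal, and it depends continuously on $x$ because $\sup\omega_j'\to0$. Thus Assumption 2.1 holds. The decay of $x^\dagger$ follows from (3.1).

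(i) Inverting the blocks of $F'(x^\dagger)$ gives (1.3), with $\|f_k\|\le g_j+1$ in block $j$. Let $r=\|F(x)-F(x^\dagger)\|$. In block $j$, the vectors $F'(x^\dagger)(x-x^\dagger)$ and $F(x)-F(x^\dagger)$ differ by $\chi_j(\omega_j(v_j))\,(-1,1)$, and $|\omega_j(v_j)|\le r$.

Only indices with $t_{j+1}<r$ contribute, and at most one of them has $t_j\ge r$. Therefore

$$\|F'(x^\dagger)(x-x^\dagger)\|\le r+\sqrt2\Big(\sigma(r)+\sum_{t_j<r}s_j\Big)\le r+5\sigma(r).$$

On a ball $r$ is bounded, so $r\le C\sigma(r)$ by concavity. This proves (1.4).

For $s=\sigma(t)\in[s_{j+1},s_j]$, take $n=2j$ in (1.5). By (3.1) the resulting value is $O(a_{j+1}+g_js)=O(\psi(s))$.

(iii) Let $(P_j,R_j)$ be block $j$ of $\eta$. Condition (2.1) reads

$$P_j\in\partial|u_j|,\qquad(1-\omega_j'(v_j))P_j+\omega_j'(v_j)R_j\in\partial|v_j|. \tag{3.3}$$

Let $\alpha\ge\delta$. If $v_j>0$, then $R_j\le(\delta-\omega_j(v_j))/\alpha<1$, contradicting (3.3). The case $v_j<0$ is symmetric. So $v_j=0$, and $u_j$ arises by soft thresholding. For $\alpha=\delta$ we obtain

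$$\|x_\alpha^\delta-x^\dagger\|_1\le\sum_j\min\{a_j,2\delta\}=O(\delta\log(1/\delta)). \tag{3.4}$$

(ii) By the preceding argument, for small $\delta$ the residual at $\alpha_0$ is at least $\min\{\alpha_0,a_1-\delta\}>\tau\delta$. The squared residual is always at most $\delta^2+2\alpha\|x^\dagger\|_1$. Hence the SDP is applicable.

Choose $j$ with $t_{j+1}<\delta/6\le t_j$ and put $s=\sigma(\delta/6)$. By (3.2),

$$\min\{a_j,\Gamma_j(\delta/2)\}\ge g_js,\qquad\min\{a_{j+1},\Gamma_{j+1}(\delta/2)\}=a_{j+1}.$$

Since one inequality in (3.1) is an equality, either $g_js\ge\psi(s)/2$ or $a_{j+1}\ge\psi(s)/8$. By concavity, some $i\in\{j,j+1\}$ thus satisfies

$$\min\{a_i,\Gamma_i(\delta/2)\}\ge\psi(\sigma(\delta))/48 .$$

Obtain $y^\delta$ by adding $\delta$ to the second component of block $i$ of $F(x^\dagger)$. Consider a regularized solution with residual at most $\tau\delta$.

If $\alpha>\delta/2$, then $\|\eta\|\le2\tau$, so at most $4\tau^2$ of the $u_k$ are nonzero. The error is then at least the constant $a_{\lfloor4\tau^2\rfloor+1}$, which suffices for small $\delta$.

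Now let $\alpha\le\delta/2$. If $u_i\le0$, the error is at least $a_i$. If $u_i>0$, then (3.3) gives $P_i=1$ and $R_i\le1$. This means $\omega_i(v_i)\ge\delta-\alpha\ge\delta/2$, so the error is at least $\Gamma_i(\delta/2)$. □

**Example 3.2 (Hölder rates)** Take $\psi(t)=t^{\mu/(\mu+\nu)}$ and $\sigma(t)=t^\kappa$, where $\mu>0$, $\nu\ge1$ and $0<\kappa\le1$. Then $a_j=g_j^{-\mu/\nu}$. Move block $j$ to position $2j+\lceil g_j^{1/\nu}\rceil$. Fill the gaps with coordinates on which $F$ is the identity and $x^\dagger$ vanishes. The proof is unaffected, and now

$$\sum_{k>n}|x_k^\dagger|=O(n^{-\mu}),\qquad\sum_{k\le n}\|f_k\|=O(n^\nu).$$

Thus the exponent $\mu\kappa/(\mu+\nu)$ of [1, Example 3.4] cannot be increased. □

## 4 Convergence rates for arbitrary a posteriori choices

In this section $F=A$ is linear and satisfies Assumption 2.1. For $\|A\|\le1$, let $L(x,\delta)$ be the least integer $L\ge2$ such that $x$ has an $L$-good parameter at every level $s\ge\delta$. Large parameters give the regularized solution zero, so $E(x,s)\le\|x\|_1$. Therefore

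$$L(x,\delta)\le2+\sup_{s\ge\delta}\frac{E(x,s)}s<\infty. \tag{4.1}$$

**Theorem 4.1 (upper bounds)** *Let $A$ satisfy Assumption 2.1 and $\|A\|\le1$. There is a rule $\alpha=\alpha(\delta,y^\delta)$ such that, for all $x^\dagger\in\ell^1$, $\delta>0$ and $\|y^\delta-Ax^\dagger\|\le\delta$,*

$$\|x_\alpha^\delta-x^\dagger\|_1\le\delta\exp(65L^2\log L),\qquad L=L(x^\dagger,\delta). \tag{4.2}$$

*This rule has the following properties, which by rescaling do not require $\|A\|\le1$.*

*(a) If $E(x^\dagger,\delta)=o(\delta\Lambda(\delta))$, its error is at most $\delta^{1-o(1)}$.*

*(b) If $E(x^\dagger,\delta)=O(\delta\log^\beta(1/\delta))$ with $0<\beta<1/2$, then for small $\delta$ its error is at most*

$$\delta\exp\big(C\log^{2\beta}(1/\delta)\log\log(1/\delta)\big),$$

*where $C$ does not depend on $\delta$ or $y^\delta$.*

*Proof.* We use the optimal recovery principle that a feasible element of a stability class is nearly optimal (cf. [11, Section 3]). Among all $x$ with $\|Ax-y^\delta\|\le\delta$, choose $x^*$ with the smallest value of the integer $L(x,\delta)$. Let $\alpha$ be $L(x^*,\delta)$-good for $x^*$ at level $\delta$. If no such $x$ exists, $\alpha$ is arbitrary.

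Since $x^\dagger$ is a competitor, $L(x^*,\delta)\le L$. Hence $\|x_\alpha^\delta-x^*\|_1\le L\delta$. Lemma 2.3 with $t=2\delta$ gives $\|x^*-x^\dagger\|_1\le2L^{64L^2}\delta$, and (4.2) follows.

In case (a), (4.1) gives $L=o(\Lambda(\delta))$, so $L^2\log L=o(\log(1/\delta))$. In case (b) it gives $L=O(\log^\beta(1/\delta))$. □

**Remark 4.2** In the linear case of Theorem 3.1, retain only a sufficiently sparse infinite set of blocks. Then (3.4) gives $E(x^\dagger,\delta)=o(\delta\Lambda(\delta))$, so the rule above has error at most $\delta^{1-o(1)}$. The lower bound for the SDP persists at $\delta=6t_j$ for the retained indices $j$. Thus the SDP can be arbitrarily worse than another a posteriori rule.

We now show that neither (a) nor the form of (b) can be improved by any method. The idea is to let the clocks switch the regularized solution repeatedly between two almost identical columns. That ℓ¹-regularization paths can oscillate many times is known from [10]. Here the oscillations must also survive all admissible noise, with almost linear error in every second phase.

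**Theorem 4.3 (lower bounds)** *In each case below there exist a linear $A:\ell^1\to\ell^2$ satisfying Assumption 2.1 and (1.3), and a set $S\subset\ell^1$ with $\sup_{x\in S}\sum_{k>n}|x_k|=O(e^{-n})$, having the stated properties.*

*(a) Let any index function $\phi$ be given. Then $\sup_{x\in S}E(x,\delta)=O(\delta\Lambda(\delta))$. Yet for every method $R$ there are $x^\dagger\in S$, levels $\delta_j\to0$ and data with $\|y^{\delta_j}-Ax^\dagger\|\le\delta_j$ such that*

$$\frac{\|R(\delta_j,y^{\delta_j})-x^\dagger\|_1}{\phi(\delta_j)}\to\infty .$$

*(b) Let $0<\beta<1/2$ be given. Then $\sup_{x\in S}E(x,\delta)=O(\delta\log^\beta(1/\delta))$. Yet for every method $R$ there are $x^\dagger\in S$, $\delta_j\to0$ and data as in (a) such that*

$$\|R(\delta_j,y^{\delta_j})-x^\dagger\|_1\ge\delta_j\exp\Big(\frac{\beta}{21}\log^{2\beta}(1/\delta_j)\log\log(1/\delta_j)\Big).$$

*Proof.* **Step 1: construction.** Let $m_l=2^lm_0$ with an integer $m_0\ge50^{20}$. Take clocks with parameters $(m_l,h_l)$, $l\in\mathbb N$, in mutually orthogonal data spaces. Their quantities carry the index $l$. The smallest nonzero exact value in clock $l$ is

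$$t_l=h_lM_l^{-n_l}.$$

Partition $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$. We require $h_{l+1}\le t_l$, with equality when $l$ and $l+1$ lie in the same interval. The $h_l$ and $I_j$ are specified in Step 5. Put

$$a_j=h_{\min I_j},\qquad b_j=t_{\max I_j}.$$

Block $j$ consists of the clocks $l\in I_j$, three further unknowns $u^+,u^-,v$, and three further orthonormal data directions $d,d',d''$. List the vectors $(-1)^kp_{l,k}$, for $l\in I_j$ and $1\le k\le n_l$, in lexicographic order as $\tilde p_1,\dots,\tilde p_N$. Define

$$\theta=\min\Big\{\frac{\gamma_{\max I_j}}{10},\frac{b_j}{2a_j}\Big\},\qquad c=\sum_{\nu=1}^N\theta^\nu\tilde p_\nu+\theta^{N+1}d'+\theta^{N+2}d'' .$$

Then $\|c\|\le2\theta$. The columns of $u^\pm$ are $d\pm c$, and the column of $v$ is $d'$.

Let $A$ be the direct sum of all blocks. Each block is injective, because its $d$- and $d''$-components determine $u^\pm$ and the clocks are injective. The blocks are finite-dimensional and all columns have norm at most 3. Hence Assumption 2.1 and (1.3) hold.

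For $s\in\{-1,1\}^{\mathbb N}$ define $x^s$ as follows. The clocks have their exact values, and in block $j$

$$u^{s_j}=a_j,\qquad u^{-s_j}=0,\qquad v=s_jb_j .$$

Let $S$ be the set of all $x^s$.

In each block list first $u^\pm$, then the clocks, then $v$. Within a clock, use increasing $k$ and put $w_k$ directly after $z_k$. The first $n$ unknowns then meet $O(\log n)$ clocks, with $m_l=O(\sqrt n)$. They include at least $n/2-O(\log n)$ unknowns $z_{l,k}$ with $k\ge1$, whose exact values decrease successively by factors of at least 50. So the tail of $x^s$ is $O(\sqrt n\,50^{-n/2+O(\log n)})=O(e^{-n})$.

**Step 2: the regularized solution in one block.** Fix $s$, a block $j$, data of noise level $\delta$, and $\alpha\ge20\delta$. Suppose that one of the following holds.

- **(A)** $a_j\le\alpha/10$.
- **(B)** $\alpha=z_{l,i}^\dagger/5\ge20\sqrt{m_l}\,\delta$, where $l\in I_j$, $\ i,i+1\in K_l$ and $(-1)^i=s_j$.
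- **(C)** $b_j\ge5\alpha$.

Minimize (1.2) in this block under the constraint $u^{-s_j}=0$. Write $u=u^{s_j}$, and let $\eta$ be the scaled residual. We estimate the error and then show that the constraint can be dropped.

The optimality conditions for $z_{l,0}$, $z_{l,k}$ and $v$ give $|\langle\eta,\tilde p_\nu\rangle|\le2$ and $|\langle\eta,d'\rangle|\le1$. With $X=|a_j-u|/\alpha$ we also have $|\langle\eta,d''\rangle|\le1/20+\theta X$. Therefore $|\langle\eta,c\rangle|\le5\theta+\theta X$. The optimality condition for $u$ yields

$$X\le|\langle\eta,d\rangle|+\tfrac1{20}\le\tfrac{21}{20}+5\theta+\theta X .$$

Consequently

$$|a_j-u|\le2\alpha,\qquad|\langle\eta,d''\rangle|\le1,\qquad|\langle\eta,c\rangle|\le7\theta. \tag{4.3}$$

For fixed $u$, the clocks and $v$ solve separate problems. In each of them the effective noise has norm at most $\delta+4\theta\alpha\le\alpha/10$. Lemma 2.4(i) and soft thresholding give

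$$\text{error in clock }l\ \le\ \min\{6m_lh_l,\ 102(2\alpha+m_l\delta)\},\qquad|v-s_jb_j|\le\min\{b_j,2\alpha\}. \tag{4.4}$$

It remains to check $|\langle\eta,d-s_jc\rangle|\le1$.

In case (A), $u\ne0$ would imply $\operatorname{sgn}(u)\langle\eta,d\rangle\ge1-7\theta$. The definition of $\eta$ bounds this number above by $(a_j+\delta)/\alpha<1/5$. Hence $u=0$ and $|\langle\eta,d\rangle|<1/5$, which suffices.

In cases (B) and (C), $u>0$ by (4.3). Thus

$$\langle\eta,d-s_jc\rangle=1-2s_j\langle\eta,c\rangle ,$$

and by (4.3) it suffices to show $s_j\langle\eta,c\rangle\ge0$.

In case (C), all $\langle\eta,\tilde p_\nu\rangle$ vanish by Lemma 2.4(ii), and $\langle\eta,d'\rangle=s_j$. Hence $s_j\langle\eta,c\rangle\ge\theta^{N+1}-\theta^{N+2}>0$.

In case (B), let $\nu$ be the position of $(l,i+1)$ in the list. The earlier terms of $\langle\eta,c\rangle$ vanish by Lemma 2.4(ii). The effective noise in clock $l$ is at most $\alpha/(10\sqrt{m_l})$, so Lemma 2.4(iii) gives $s_j\langle\eta,\tilde p_\nu\rangle\ge\gamma_l/2$. Therefore

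$$s_j\langle\eta,c\rangle\ge\theta^\nu(\gamma_l/2-4\theta)>0 .$$

In all three cases the constrained minimizer satisfies (2.1). So (4.3) and (4.4) hold for the regularized solution.

**Step 3: the a priori choice.** Call $\alpha$ *admissible* if, for some $j$, one of the following holds:

- $\alpha=z_{l,i}^\dagger/5$ with $l\in I_j$, $\ i,i+1\in K_l$ and $(-1)^i=s_j$;
- $10a_{j+1}\le\alpha\le b_j/5$.

In clock $l$, the permitted indices $i$ have gaps of at most 4. The first is at most 3 and the last is at least $n_l-2$. If $t_l<50h_{l+1}$, the neighbouring admissible values of clocks $l$ and $l+1$ therefore have ratio at most $50M_{l+1}^5$. Otherwise clock $l$ ends a block, and all of $[10h_{l+1},t_l/5]$ is admissible. Thus, down to clock $l+1$, every gap in the admissible set has ratio at most $M_{l+1}^6$.

For small $\delta$, let $l=l(\delta)$ be the largest index with $m_lh_l\ge\delta$. The number $20\sqrt{m_l}\,\delta$ exceeds $h_{l+1}$. It tends to zero with $\delta$, since it is at most $20m_l^{3/2}h_l$. Hence there is an admissible $\alpha$ with

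$$20\sqrt{m_l}\,\delta\le\alpha\le20M_{l+1}^6\sqrt{m_l}\,\delta\le25\,m_l^{4/5}\delta. \tag{4.5}$$

If this $\alpha$ comes from a clock, that clock has index at most $l$, so its block satisfies (B). All earlier blocks then satisfy (C) and all later ones satisfy (A). If $\alpha$ is of the second kind, every block satisfies (A) or (C). So Step 2 applies to all blocks.

The first $l$ clocks, together with the unknowns $u^\pm,v$ of their blocks, contribute $O(l\alpha+m_l\delta)$ to the error. All remaining unknowns contribute

$$O\Big(\sum_{l'>l}m_{l'}h_{l'}\Big)=O(\delta).$$

Here we used (4.4), and the fact that $u=0$ in case (A). Since $l\le\log_2m_l$, (4.5) gives

$$\sup_{x\in S}E(x,\delta)\le C\,m_{l(\delta)}\,\delta. \tag{4.6}$$

**Step 4: the lower bound.** Given $R$, we choose the signs recursively by the usual two-point argument. Suppose that $s_1,\dots,s_{j-1}$ are fixed. Let $\bar x$ have these signs in the first $j-1$ blocks. In each later block let it be the mean of the two possible values.

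Put $\delta_j=4b_j$ and $y^{\delta_j}=A\bar x$. For every continuation of the signs, block $i\ge j$ contributes at most $2b_i$ to $\|Ax^s-A\bar x\|$, by the choice of $\theta$. Hence

$$\|Ax^s-y^{\delta_j}\|\le\sum_{i\ge j}2b_i\le\delta_j .$$

The two possible values of $(u^+,u^-)$ in block $j$ have distance $2a_j$. Choose $s_j$ so that the selected value has distance at least $a_j$ from the corresponding part of $R(\delta_j,y^{\delta_j})$. The resulting $x^\dagger=x^s$ satisfies

$$\|R(\delta_j,y^{\delta_j})-x^\dagger\|_1\ge a_j\qquad\text{for all }j. \tag{4.7}$$

**Step 5: choice of the scales.** For (a), put $h_1=1$ and $h_{l+1}=t_l$. For large $l=l(\delta)$,

$$\log\frac1\delta\ge\log\frac1{m_lh_l}\ge\frac{m_{l-1}^2\log m_{l-1}}{20}-\log m_l\ge\frac{m_l^2\log m_l}{100}.$$

Hence $m_{l(\delta)}=O(\Lambda(\delta))$, and (4.6) gives the a priori rate. The number $a_j$ is determined by $I_1,\dots,I_{j-1}$. We can therefore take $I_j$ so long that $\phi(4b_j)\le a_j/j$. Then (4.7) proves (a).

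For (b), put $I_j=\{j\}$ and $h_l=m_l^{-1}\exp(-m_l^{1/\beta})$. Since $1/\beta>2$, we have $h_{l+1}\le t_l$ for all $l$ if $m_0$ is large. Now $m_{l(\delta)}\le\log^\beta(1/\delta)$, and (4.6) gives the a priori rate. Finally,

$$\log\frac1{\delta_j}=(1+o(1))\,m_j^{1/\beta},\qquad a_j=\frac{\delta_j}4\exp\Big(\frac{m_j^2\log m_j}{20}\Big).$$

After discarding finitely many $j$, (4.7) proves (b). □

**Remark 4.4** In statistical estimation, not knowing the smoothness of a function can cost a logarithmic factor [9]. In Theorem 4.3(a) the noise is deterministic and its level is known, yet the entire rate is lost. The only information about $x^\dagger$ used by the a priori choice is one sign per block.

## 5 Conclusions

Under the hypotheses of [1], the rate (1.5) cannot be improved for the sequential discrepancy principle. For individual solutions it can nevertheless be far slower than the rate of other parameter choices. In the class of linear operators satisfying Assumption 2.1, with quadratic misfit in a Hilbert space, an a priori rate $o(\delta\Lambda(\delta))$ can always be turned into an a posteriori rate $\delta^{1-o(1)}$. An a priori rate $O(\delta\Lambda(\delta))$ guarantees no operator-independent a posteriori rate at all.

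Several questions remain open. The rule in Theorem 4.1 is an existence result, and we do not know a practical rule with the same bound or an extension to nonlinear operators. The operators in Theorem 4.3 are neither compact nor bounded on $\ell^2$. The location of the threshold within these smaller classes is not determined here.
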